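\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Approximation of Gaussian Random Processes via Trained Neural Networks and Stochastic Interpolation Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

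\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much can be gained by training a neural network on the sample path of a Gaussian process. Suppose that a class of pseudo-dimension $n$ approximates the path uniformly within $\eps$ with probability at least $n^{-n}$. We prove that the linear span of $O_\delta(n\log n)$ independent sample paths then has expected uniform error at most $(1+\delta)\eps$. We also show that interpolation at $O(n\log n)$ fixed nodes has mean square error at most $\eps^2$ at every point and expected uniform error $O(\eps\log n)$. The constants do not depend on the process or its index set, and the weights of the network may be arbitrary real numbers. As applications, we obtain the Bernstein width lower bound for neural approximation without a continuity assumption, and we show that every disambiguation of large-margin half-spaces in $\R^D$ has VC dimension $\Omega(D/\log D)$, which answers a question of Alon, Hanneke, Holzman and Moran.
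\end{abstract}

\section{Introduction}
Since the density theorem of Cybenko \cite{Cyb}, a central task of neural network approximation has been to relate the accuracy of a network to its size. Belli et al.\ \cite{Belli} carried the density theorem over to stochastic processes. The simplest networks for this purpose have a fixed hidden layer $\psi_1,\dots,\psi_m$ and random coefficients:
\begin{equation}\label{eq:fixed}
\mathbf N(t,\omega)=\sum_{k=1}^{m}c_k(\omega)\,\psi_k(t).
\end{equation}
Building on the operators of Costarelli \cite{Cos} and of Qian and Yu \cite{QY}, Saini and Singh \cite{SS} introduced \emph{stochastic interpolation neural network operators} (SINNOs). These have the form \eqref{eq:fixed} with $c_k=X_{t_k}$, so they need no training. Saini and Singh bounded their mean square error and tested them on the Ornstein--Uhlenbeck (O-U) process. They proposed higher-dimensional processes, other activation functions and deep architectures as the next steps. This leads to a basic question. If every weight of a deep network may be fitted to the whole sample path, how much better can it be than a network of the form \eqref{eq:fixed}?

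For deterministic classes there are two standard lower bounds. DeVore, Howard and Micchelli \cite{DHM} bounded the error from below by Bernstein widths, provided that the weights depend continuously on the target. Yarotsky \cite{Yar} showed that deep networks with discontinuous weights do better than this bound allows. Maiorov and Ratsaby \cite{MR} replaced continuity by a bound on the pseudo-dimension. Their approach was developed for deep networks by Achour et al.\ \cite{AFGM} and Siegel \cite{Sie}, and Maiorov, Meir and Ratsaby \cite{MMR} obtained lower bounds for ridge approximation of random Sobolev functions.

For Gaussian processes, Li and Linde \cite{LL}, Creutzig \cite{Cre} and Dereich et al.\ \cite{DFMS} related linear approximation, average Kolmogorov widths and finite codebooks to metric entropy and small ball probabilities; see Mourtada \cite{Mou} for recent work on the latter. Novak and Wo\'zniakowski \cite{NW} surveyed the comparison of function values with general linear information. These results do not cover nonlinear families with unrestricted real parameters.

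The main difficulty is path-wise, that is, uniform, approximation. One may count the sign patterns of the networks on a discretization of the index set, but the count depends on the size of that set. One may look for a set shattered by the paths, but this can miss most of their size. For the field $X_t=g\cdot t$ on the unit sphere of $\R^D$, with $g$ standard Gaussian and a fixed relative error, neither method shows that the pseudo-dimension has to grow with $D$ at all. In the language of learning theory, whether it must grow is a question of Alon, Hanneke, Holzman and Moran \cite{AHHM} on large-margin half-spaces; see also \cite{CMW}. The results known to us concern two larger parameters, the sign rank \cite{HHM} and the Littlestone dimension \cite{BHHLT}.

\medskip
Motivated by these questions, in this paper we prove a comparison that holds for every continuous Gaussian process. Let $\cN$ be a class of pseudo-dimension $n$ or, more generally, of capacity $n$ (Definition~\ref{def:cap}). Our main result, Theorem~\ref{thm:main}, states that
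\[
\PP\big(\dist(X,\cN)<\eps\big)\ge n^{-n}
\quad\Longrightarrow\quad
\E\dist(X,V)\le(1+\delta)\eps
\]
in the uniform norm, for a fixed linear space $V$ of dimension $C_\delta\,n\log n$. With high probability, the span of that many independent copies of $X$ is such a space. In terms of capacity, the order $n\log n$ and the leading constant $1$ are both optimal. For ramp or ReLU networks with $W$ weights and $L$ layers, the dimension is $C_\delta WL\log W$. We also show that the coefficients can be taken to be values of the process, as in SINNOs, if the hidden layer is adapted to the covariance. This costs a constant factor in mean square and a logarithmic factor path-wise.

\section{Preliminaries}
Let $(\Omega,\mathcal F,\PP)$ be a probability space and let $\cT$ be a compact metric space. Throughout, $X=(X_t)_{t\in\cT}$ is a centered Gaussian process with continuous paths, and $\cN$ is an arbitrary nonempty class of real functions on $\cT$. We write $\|f\|=\sup_t|f(t)|$ and $\dist(X,\cN)=\inf_{f\in\cN}\|X-f\|$. The letters $g,G$ denote independent standard Gaussian vectors, $\gamma$ is their law, and $|\cdot|$ is the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change from line to line. The standard Gaussian and convexity inequalities that we quote by name can be found in \cite{LT,Pis}.

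\begin{definition}[Capacity]\label{def:cap}
Let $\Pi(k)$ be the maximum, over $(t_1,y_1),\dots,(t_k,y_k)\in\cT\times\R$, of the number of patterns
\[
\big(\mathbf 1\{f(t_i)>y_i\}\big)_{i=1}^k,\qquad f\in\cN .
\]
The \emph{pseudo-dimension} of $\cN$ is the largest $k$ with $\Pi(k)=2^k$. For an integer $n\ge3$, we say that $\cN$ has \emph{capacity} $n$ if $\Pi(k)\le k^n$ for all $k\ge n$.
\end{definition}

The function $\Pi$ does not increase if we restrict the class to a subset of $\cT$, add a fixed function to all its members, or multiply them by a fixed positive function.

\begin{remark}\label{rem:examples}
The main examples are as follows.
\begin{enumerate}
\item[(i)] \textbf{Classes of pseudo-dimension at most $n$} have capacity $n$, since $\Pi(k)\le(ek/n)^n$ by the Sauer--Shelah lemma.
\item[(ii)] \textbf{Deep ramp or ReLU networks.} Fix an architecture with $W$ real parameters and $L$ layers, and any encoding of $t\in\cT$ as an input vector. The layer-by-layer count of Bartlett et al.\ \cite{BHLM} gives $\Pi(k)\le(CkL)^{WL}$ for $k\ge W$. So these networks have capacity $n\le CWL$, and $n\log n\le CWL\log(2W)$.
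\item[(iii)] \textbf{Finite classes} with at most $n^n$ members have capacity $n$.
\end{enumerate}
\end{remark}

Most of our results use the following hypothesis on $X$, $n$ and $\eps>0$:
\begin{equation}\label{H}
\PP\big(\dist(X,\cN)<\eps\big)\ge n^{-n}\quad\text{for some class $\cN$ of capacity $n$.}\tag{H}
\end{equation}

\begin{definition}[Stochastic interpolation operator]
For a finite set of nodes $S=\{t_1,\dots,t_m\}\subset\cT$, put
\[
(\cI_SX)_t=\E[X_t\mid X_{t_1},\dots,X_{t_m}]=\sum_{k=1}^mX_{t_k}\psi_k(t),
\qquad
\sigma_S(t)^2=\E|X_t-(\cI_SX)_t|^2 .
\]
\end{definition}

The functions $\psi_k$ are deterministic, and $\sigma_S(t)$ is the distance in $L^2(\Omega)$ from $X_t$ to the span of the samples. For Brownian motion and equally spaced nodes, $\cI_S$ is the ramp SINNO of \cite{SS}.

\begin{definition}[Local width]
For $\rho>0$, let
\[
w_X(\rho)=\sup_{T\subset\cT\text{ finite}}\E\max\Big\{\sum_{t\in T}a_tX_t:\ \sum_{t\in T}|a_t|\le1,\ \E\Big(\sum_{t\in T}a_tX_t\Big)^2\le\rho^2\Big\}.
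\]
\end{definition}

If $X_t=g\cdot u_t$ with $u_t\in\R^D$, and $U$ is the convex hull of the vectors $\pm u_t$, then
\[
w_X(\rho)=\E\max\{g\cdot u:u\in U,\ |u|\le\rho\}.
\]
On a finite index set, every centered Gaussian process has this form in law.

We need three auxiliary lemmas. The first is Dudley's covering argument \cite{Dud}, and the second collects standard facts on relative entropy. Write $[f]_q$ for $f$ truncated to $[-q,q]$.

\begin{lemma}\label{lem:cover}
Let $\cN$ have capacity $n$, let $\nu$ be a finitely supported probability measure on $\cT$, and let $q\ge n$ be an integer. Then $\{[f]_q:f\in\cN\}$ has a $1/q$-net in $L^2(\nu)$ with at most $q^{12n}$ elements.
\end{lemma}

\begin{proof}
Otherwise there are $q^{12n}$ members of $\cN$ whose truncations are pairwise more than $1/q$ apart. Draw $t$ from $\nu$ and $y$ uniformly from $(-q,q)$. For two such members $f,f'$, the probability that $\mathbf 1\{f(t)>y\}\ne\mathbf 1\{f'(t)>y\}$ is
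\[
\frac{\|[f]_q-[f']_q\|_{L^1(\nu)}}{2q}\ge\frac{\|[f]_q-[f']_q\|^2_{L^2(\nu)}}{4q^2}>\frac1{4q^4}.
\]
After $q^{11}$ independent draws, the expected number of pairs with the same pattern is at most $q^{24n}e^{-q^7/4}<1$. Hence $\Pi(q^{11})\ge q^{12n}$, which contradicts the capacity bound.
\end{proof}

For a probability measure $\mu$ and a vector-valued function $b$, we write $\mu[b]=\bar b$ for the mean, $\tilde b=b-\bar b$, and $\|b\|_\mu^2=\mu[|b|^2]$.

\begin{lemma}\label{lem:entropy}
Let $y$ be a bounded random vector in $\R^D$ whose law under $\mu$ has relative entropy $H<\infty$ with respect to $\gamma$. Then:
\begin{enumerate}
\item[\textnormal{(E1)}] $|\bar y|^2\le2H$;
\item[\textnormal{(E2)}] if $\Delta\in\R^D$ is a Borel function of $y$ with at most $N$ values, then $\mu[\Delta\cdot y]\le\sqrt{2(H+\log N)}\,\|\Delta\|_\mu$;
\item[\textnormal{(E3)}] if $M$ is symmetric and $0\preceq M\preceq\delta I$, then $\mu[\tilde y\cdot M\tilde y]\ge(1-\delta)\tr M-H$.
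\end{enumerate}
\end{lemma}

\begin{proof}
The law of $\tilde y$ has relative entropy $H-|\bar y|^2/2$. This is nonnegative, which gives (E1).

For (E2), let $p_j$ be the probabilities of the values of $\Delta$. The relative entropies of the conditional laws of $y$ given $\Delta$ have average $H+\sum_jp_j\log(1/p_j)\le H+\log N$. By (E1), the conditional mean of $y$ has squared $L^2(\mu)$ norm at most $2(H+\log N)$. Now apply the Cauchy--Schwarz inequality.

For (E3), the Gibbs variational inequality for the law of $\tilde y$ gives
\[
-\mu[\tilde y\cdot M\tilde y]\le H+\log\E e^{-g\cdot Mg}=H-\tfrac12\log\det(I+2M)\le H-\tr M+\tr M^2,
\]
and $\tr M^2\le\delta\tr M$.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $k\ge1$ and $\lambda>0$. Suppose that $\sup_t\sigma_S(t)>\lambda$ whenever $|S|<k$. Then there are points $t_1,\dots,t_k$ with the following property. For every Borel set $A\subset\R^k$ and every $\eta>0$, some $y\in\R^k$ satisfies
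\[
\#\big\{\xi\in\{-1,1\}^k:\ y+\eta\xi\in A\big\}\ \ge\ 2^k e^{-k\eta^2/(2\lambda^2)}\,\PP\big((X_{t_i})_{i\le k}\in A\big).
\]
\end{lemma}

\begin{proof}
Choose the points so that the covariance matrix $\Sigma$ of $Y=(X_{t_i})_{i\le k}$ has maximal determinant. This determinant is positive, since otherwise fewer than $k$ samples would span the process. By maximality, each $t_i$ maximizes $\sigma_S$ for the set $S$ of the other $k-1$ points. Therefore $(\Sigma^{-1})_{ii}=\sigma_S(t_i)^{-2}<\lambda^{-2}$.

Let $p$ be the density of $Y$, and let $\xi$ be an independent uniform sign vector. By Jensen's inequality,
\[
\E\,p(x-\eta\xi)=p(x)\,\E\exp\big(\eta\,\xi\cdot\Sigma^{-1}x-\tfrac{\eta^2}{2}\,\xi\cdot\Sigma^{-1}\xi\big)\ge p(x)\,e^{-k\eta^2/(2\lambda^2)} .
\]
So $\PP(Y+\eta\xi\in A)\ge e^{-k\eta^2/(2\lambda^2)}\PP(Y\in A)$, and it remains to condition on $Y$.
\end{proof}

\section{Trained Networks and Stochastic Interpolation Operators}
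In this section, we compare the two kinds of approximation in the mean square sense, in probability and along sample paths. The first two comparisons follow quickly from Lemma~\ref{lem:cube}.

\begin{theorem}[Comparison in mean square]\label{thm:ms}
Let $(\mathbf N_t)_{t\in\cT}$ be a stochastic process whose paths lie in a class $\cN$ of capacity $n$. Suppose that $\E|X_t-\mathbf N_t|^2\le\eps(t)^2$ for a positive continuous function $\eps(\cdot)$. Then there is a set $S$ of at most $Cn\log n$ nodes such that
\[
\sigma_S(t)\le9\,\eps(t)\qquad\text{for every }t\in\cT .
\]
If $\cN$ has pseudo-dimension at most $n$, then $Cn$ nodes suffice.
\end{theorem}

\begin{proof}
Dividing by $\eps(t)$, we may assume that $\eps(t)=1$. Suppose that no set of fewer than $k$ nodes works. Apply Lemma~\ref{lem:cube} with $\lambda=9$, $\eta=3$ and
\[
A=\Big\{x\in\R^k:\ \sum_i(x_i-f(t_i))^2<2k\ \text{ for some }f\in\cN\Big\}.
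\]
By Markov's inequality, this open set has probability at least $1/2$. If $y+3\xi\in A$, then $\xi$ differs in fewer than $k/4$ places from the pattern of some $f\in\cN$ at the thresholds $y_i$. A Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ elements. Hence
\[
\Pi(k)\ge\tfrac12e^{k/8-k/18}.
\]
This contradicts $\Pi(k)\le k^n$ for $k=\lceil Cn\log n\rceil$, and it contradicts $\Pi(k)\le(ek/n)^n$ for $k=\lceil Cn\rceil$.
\end{proof}

\begin{theorem}[Comparison in probability]\label{thm:prob}
Under \eqref{H}, there is a set $S$ of at most $Cn\log n$ nodes such that $\sigma_S(t)\le\eps$ for every $t\in\cT$.
\end{theorem}

\begin{proof}
Suppose that no set of fewer than $k$ nodes works. Apply Lemma~\ref{lem:cube} with $\lambda=\eta=\eps$ and with the set $A$ of those $x$ for which $\max_i|x_i-f(t_i)|<\eps$ for some $f\in\cN$. If $y+\eps\xi\in A$, then $\xi$ is the pattern of a member of $\cN$. Thus $\Pi(k)\ge(2/\sqrt e)^kn^{-n}$, which is false for $k=\lceil Cn\log n\rceil$.
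\end{proof}

We now turn to path-wise approximation. A bound on the variance at each point says little about the supremum over a large index set, and the next lemma closes this gap.

Its proof tests the error of the network against a functional computed from a noisy copy of the path, and lets the noise decrease. The process then makes the test grow at a rate equal to its local width. The network could cancel this growth on average. However, if we tilt the law of the path towards large errors, the attempt to cancel produces a positive quadratic term, which a class of small capacity cannot overcome. The form of the computation is inspired by Guerra's interpolation \cite{Gue} and Eldan's stochastic localization \cite{Eld}.

\begin{lemma}\label{lem:core}
Let $\cT$ be finite, let $X_t=g\cdot u_t$ with $u_t\in\R^D$ and $|u_t|\le1$, and let $U$ be the convex hull of the vectors $\pm u_t$. Assume \eqref{H} with $\eps=1$. For $0<\delta\le1/4$, put
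\[
\kappa=\frac{\delta^7}{n\log n},\qquad \Lambda(x)=\max_{u\in U}\Big(x\cdot u-\frac{|u|^2}{2\kappa}\Big).
\]
Then $\E\Lambda(g)\le1+C\delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: The error and the test functional.}
Write $\mathbf ux=(x\cdot u_t)_{t\in\cT}$. The open set $\{x:\dist(\mathbf ux,\cN)<1\}$ contains a compact set $A$ with $\gamma(A)\ge n^{-2n}$. By compactness, there is a Borel map $x\mapsto f_x\in\cN$ on $A$, with finitely many values, such that
\[
r_x:=\mathbf ux-f_x\quad\text{satisfies}\quad\|r_x\|\le1 .
\]

The maximizer $v(x)$ in the definition of $\Lambda$ is the point of $U$ nearest to $\kappa x$. So $v$ is odd and $\kappa$-Lipschitz, and it is the gradient of the convex function $\Lambda$. Since $\Lambda(x)\le x\cdot v(x)$, it is enough to bound
\[
w:=\E[g\cdot v(g)].
\]
Let $a(x)\in\R^{\cT}$ be the vector of least Euclidean norm with $\sum_t|a_t(x)|\le1$ and $\sum_ta_t(x)u_t=v(x)$. The map $a$ is Borel and odd.

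For $0\le s\le1-\delta$ and $z\in\R^D$, put $\tau=1-s$ and
\[
\beta_0=\delta^{-2}n\log n,\qquad\beta=\beta_0\tau^{-4},\qquad
\Psi_s(x,z)=\E\big[a(z+\sqrt\tau\,G)\big]\c• r_x .
\]
Then $|\Psi_s|\le1$ and $\beta\kappa\le\delta$. Let $p_\tau$ be the density of $\sqrt\tau\,G$, and define
\[
Z_s(z)=\int_Ae^{\beta\Psi_s(x,z)}p_\tau(x-z)\,dx,\qquad
\Phi(s)=\E\big[\beta^{-1}\log Z_s(\sqrt s\,g)\big].
\]
Since $a$ is odd, $\Psi_0(x,0)=0$. Therefore
\begin{equation}\label{eq:ends}
\Phi(0)=\beta_0^{-1}\log\gamma(A)\ge-2\delta^2,\qquad\Phi(1-\delta)\le1 .
\end{equation}

\emph{Step 2: The derivative of $\Phi$.}
Let $\cD=\partial_s+\frac12\Delta_z$. The set $A$ is compact, $a$ is bounded and $\tau\ge\delta$. Hence $\log Z_s(z)$ is smooth, and it and its derivatives grow at most polynomially in $z$. By the heat equation,
\[
\Phi'(s)=\E\big[\cD(\beta^{-1}\log Z)(s,\sqrt s\,g)\big].
\]
Fix $(s,z)$. Let $\mu$ be the probability measure on $A$ with density $e^{\beta\Psi}p_\tau(x-z)/Z$, and consider the functions of $x$ given by
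\[
y=\frac{x-z}{\sqrt\tau},\qquad b=\beta\sqrt\tau\,\nabla_z\Psi .
\]
The law of $y$ under $\mu$ has relative entropy $H=\beta\mu[\Psi]-\log Z$ with respect to $\gamma$.

Both $\Psi$ and $p_\tau(x-z)$ are annihilated by $\cD$, and $\sqrt\tau\,\nabla_z\log p_\tau(x-z)=y$. Consequently,
\[
\frac{\tau\,\cD Z}{Z}=\mu\big[\tfrac12|b|^2+b\cdot y\big]+\tau\beta'\mu[\Psi],\qquad
\frac{\sqrt\tau\,\nabla_zZ}{Z}=\bar b+\bar y .
\]
Using $\cD\log Z=\cD Z/Z-\frac12|\nabla_zZ/Z|^2$ and $\tau\beta'=4\beta$, we obtain
\begin{equation}\label{eq:identity}
\beta\tau\,\cD(\beta^{-1}\log Z)=\tfrac12\|\tilde b\|_\mu^2+\mu[\tilde b\cdot y]-\tfrac12|\bar y|^2+4H .
\end{equation}

We split $b$ into the contributions of the process and of the network. Define a linear map $J:\R^{\cT}\to\R^D$ by
\[
Jf=\E\big[G\,\big(a(z+\sqrt\tau\,G)\cdot f\big)\big].
\]
Differentiating the Gaussian density shows that $b=\beta Jr_x$. Put $\phi_x=f_x-\mathbf uz$, so that $r_x=\sqrt\tau\,\mathbf uy-\phi_x$. Then
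\begin{equation}\label{eq:split}
b=My-h,\qquad h=\beta J\phi_x,\qquad M=\beta\sqrt\tau\,\E\big[G\,v(z+\sqrt\tau\,G)^{\top}\big].
\end{equation}
Integration by parts gives $M=\beta\tau\,\E\nabla^2\Lambda(z+\sqrt\tau\,G)$. So $M$ is symmetric and $0\preceq M\preceq\delta I$. Moreover, $g'=\sqrt s\,g+\sqrt\tau\,G$ is standard Gaussian and $\E[G\mid g']=\sqrt\tau\,g'$. Hence
\begin{equation}\label{eq:trace}
\E\tr M=\beta\tau w\qquad\text{when }z=\sqrt s\,g .
\end{equation}

\emph{Step 3: The density of $\mu$.}
Let
\[
K=-\log\int_Ap_\tau(x-z)\,dx,\qquad B=2\beta+K .
\]
The law of $y$ under $\mu$ has density at most $e^B$ with respect to $\gamma$. In particular, $H\le B$. Also $B\ge\beta\ge n$.

The computation of Step 2 without the tilt gives $\tau\cD K=\frac12|\bar y_0|^2$, where $\bar y_0$ is the mean of $y$ under $p_\tau(x-z)\,dx$ conditioned on $A$. That law of $y$ has relative entropy $K$, so (E1) gives $\tau\cD K\le K$. Thus $\tau\,\E K(s,\sqrt s\,g)$ is non-increasing in $s$, and
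\[
\E K(s,\sqrt s\,g)\le2\delta^{-1}n\log n .
\]
(This is a limiting case of Borell's reverse hypercontractive inequality \cite{Bor}.) By Jensen's inequality,
\begin{equation}\label{eq:logB}
\E\log B\le C\log(n/\delta)\le C\delta^{-1}\log n\qquad\text{when }z=\sqrt s\,g .
\end{equation}

\emph{Step 4: The contribution of the network.}
Fix $(s,z)$ again. Put $q_j=2^j\lceil B^3\rceil$ for $j\ge0$, and $H_1=H+12n\log q_0$. We claim that
\begin{equation}\label{eq:network}
\mu[\tilde h\cdot y]\le\sqrt{2H_1}\,\|\tilde h\|_\mu+C .
\end{equation}
Choose a probability measure $\nu$ on $\cT$ with $\nu(t)\ge\E|a_t(z+\sqrt\tau\,G)|$ for every $t$. By the inequalities of Bessel and Cauchy--Schwarz,
\begin{equation}\label{eq:contraction}
|Jf|^2\le\E\big(a(z+\sqrt\tau\,G)\cdot f\big)^2\le\|f\|_{L^2(\nu)}^2 .
\end{equation}

We have $|\phi_x(t)|\le1+|y\cdot u_t|$. By Step 3 and $|u_t|\le1$,
\[
\mu(|y\cdot u_t|>\lambda)\le\min\{1,2e^{B-\lambda^2/2}\},\qquad\lambda>0 .
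\]
Hence $\int\phi^4\,d(\mu\otimes\nu)\le CB^2$. Since $(\phi-[\phi]_q)^2\le\phi^4/q^2$, truncation at level $q$ changes $\phi$ by at most $CB/q$ in $L^2(\mu\otimes\nu)$.

The functions $\phi_x$ lie in the class $\cN-\mathbf uz$, which has capacity $n$. Let $\phi_x^{(j)}$ be a point of the net of Lemma~\ref{lem:cover} nearest to $[\phi_x]_{q_j}$, and put $h_j=\beta J\phi_x^{(j)}$. Then $h_j$ takes at most $q_j^{12n}$ values, and \eqref{eq:contraction} gives
\[
\|h-h_j\|_\mu\le\frac{C\beta B}{q_j}\le\frac{C}{2^jB}.
\]
We apply (E2) to each term of
\[
\tilde h=(h_0-\bar h)+\sum_{j\ge0}(h_{j+1}-h_j).
\]
Since $H+24n\log q_{j+1}\le C(j+1)B^2$, the result is
\[
\mu[\tilde h\cdot y]\le\sqrt{2H_1}\Big(\|\tilde h\|_\mu+\frac CB\Big)+C\sum_{j\ge0}\frac{\sqrt{j+1}}{2^j}.
\]
As $H_1\le CB^2$, this proves \eqref{eq:network}.

\emph{Step 5: The differential inequality.}
Put $Q=\mu[\tilde y\cdot M\tilde y]$. By \eqref{eq:split} and $M^2\preceq\delta M$,
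\[
\mu[\tilde b\cdot y]=Q-\mu[\tilde h\cdot y],\qquad\|\tilde h\|_\mu\le\|\tilde b\|_\mu+\sqrt{\delta Q}.
\]
So \eqref{eq:network}, the arithmetic-geometric mean inequality and (E3) give
\begin{align*}
\tfrac12\|\tilde b\|_\mu^2+\mu[\tilde b\cdot y]
&\ge\Big(\tfrac12\|\tilde b\|_\mu^2-\sqrt{2H_1}\,\|\tilde b\|_\mu\Big)+\Big(Q-\sqrt{2H_1\delta Q}\Big)-C\\
&\ge(1-\delta/2)\,Q-2H_1-C\\
&\ge(1-2\delta)\tr M-3H-Cn\log B .
\end{align*}
Insert this into \eqref{eq:identity} and use (E1). The terms in $H$ cancel, and we are left with
\[
\beta\tau\,\cD(\beta^{-1}\log Z)\ge(1-2\delta)\tr M-Cn\log B .
\]
Now take $z=\sqrt s\,g$. By \eqref{eq:trace}, \eqref{eq:logB} and $\beta\tau\ge\beta_0$,
\[
\Phi'(s)\ge(1-2\delta)\,w-C\delta .
\]
Integrating over $[0,1-\delta]$ and using \eqref{eq:ends}, we get $(1-\delta)(1-2\delta)w\le1+C\delta$. This completes the proof.
\end{proof}

Theorem~\ref{thm:prob} allows us to remove the assumption on the variances.

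\begin{theorem}[Local width inequality]\label{thm:local}
Under \eqref{H}, for all $\rho>0$ and $0<\delta\le1$,
\[
w_X(\rho)\le(1+\delta)\,\eps+C\delta^{-4}\rho\sqrt{n\log n}.
\]
\end{theorem}

\begin{proof}
Hypothesis \eqref{H} passes to finite subsets of $\cT$. We may therefore assume that $\cT$ is finite, $X_t=g\cdot u_t$ and $\eps=1$. By Theorem~\ref{thm:prob}, there is a subspace $E\subset\R^D$ with $\dim E\le Cn\log n$ such that the projections $u_t'$ of $u_t$ onto $E^\perp$ satisfy $|u_t'|\le1$. Put $X_t'=g\cdot u_t'$. Then
\[
w_X(\rho)\le w_{X'}(\rho)+\rho\sqrt{\dim E}.
\]
The processes $X'$ and $X-X'$ are independent. By Fubini's theorem, some realization $f_0$ of $X-X'$ satisfies
\[
\PP\big(\dist(X',\cN-f_0)<1\big)\ge n^{-n}.
\]
Hence Lemma~\ref{lem:core} applies to $X'/\lambda$ for every $\lambda\ge1$. For $\delta\le1/4$, it gives
\[
w_{X'}(\rho)\le(1+C\delta)\lambda+\frac{\rho^2}{2\kappa\lambda}.
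\]
With $\lambda=1+\rho/\sqrt\kappa$, the right-hand side is at most $1+C\delta+C\delta^{-4}\rho\sqrt{n\log n}$. Replacing $\delta$ by $c\delta$ gives the statement.
\end{proof}

We can now prove the main result.

\begin{theorem}[Path-wise comparison]\label{thm:main}
Assume \eqref{H}, let $0<\delta\le1$, and let $m\ge C\delta^{-10}n\log n$. Let $V$ be the linear span of $m$ independent copies of $X$, which are also independent of $X$. Then, with probability at least $1-e^{-m/8}$,
\[
\E\big[\dist(X,V)\,\big|\,V\big]\le(1+\delta)\,\eps .
\]
In particular, this bound holds for some deterministic subspace $V\subset C(\cT)$ of dimension at most $m$.
\end{theorem}

\begin{proof}
Put $\rho=c\delta^5\eps/\sqrt{n\log n}$. By Theorem~\ref{thm:local}, applied with $\delta/2$, we have $w_X(\rho)\le(1+\delta)\eps$. The assumption on $m$ then ensures that $w_X(\rho)/\rho\le\sqrt m/4$.

First let $\cT$ be finite. Write $X_t=g\cdot u_t$, and write the copies as $g_i\cdot u_t$. Let $\Gamma$ be the matrix with rows $g_1,\dots,g_m$. By duality,
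\begin{equation}\label{eq:dual}
\dist(X,V)=\max\{g\cdot u:\ u\in U,\ \Gamma u=0\}.
\end{equation}
Gordon's inequality \cite{Gor} states that, for every nonempty closed set $\Theta$ of unit vectors and a standard Gaussian vector $G$ in $\R^m$,
\[
\E\min_{u\in\Theta}|\Gamma u|\ge\E|G|-\E\max_{u\in\Theta}g\cdot u .
\]
Take $\Theta=\{u/\rho:u\in U,\ |u|=\rho\}$. If this set is nonempty, the right-hand side is at least $\sqrt m/2$, because $\E|G|\ge\frac34\sqrt m$. The minimum is a $1$-Lipschitz function of $\Gamma$. By Gaussian concentration, $\ker\Gamma$ misses $\Theta$ with probability at least $1-e^{-m/8}$.

On this event, the convex set $U\cap\ker\Gamma$ lies in the ball of radius $\rho$. So \eqref{eq:dual} gives $\E[\dist(X,V)\mid V]\le w_X(\rho)$.

For general $\cT$, take increasing finite sets $T_j$ with dense union. Since $V$ is a finite-dimensional space of continuous functions, the distances computed on $T_j$ increase to $\dist(X,V)$. The events on which the bound holds for $T_j$ decrease, and each has probability at least $1-e^{-m/8}$. Monotone convergence on their intersection finishes the proof.
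\end{proof}

In Theorem~\ref{thm:main}, the coefficients depend nonlinearly on the path. We next replace them by samples. The first half of the proof is Pisier's $K$-convexity argument \cite{Pis}; compare \cite{LL,Cre}. The second half uses the maximal volume principle, for which we refer to Neumayer and Ullrich \cite{NU}.

\begin{corollary}[Path-wise interpolation]\label{cor:interp}
Under \eqref{H}, there is a set $S$ of at most $Cn\log n$ nodes such that
\[
\sup_{t\in\cT}\E|X_t-(\cI_SX)_t|^2\le\eps^2,\qquad\E\|X-\cI_SX\|\le C\eps\log n .
\]
\end{corollary}

\begin{proof}
Adding nodes increases neither quantity, by independence and Jensen's inequality. In view of Theorem~\ref{thm:prob}, it suffices to obtain the second bound.

Take a deterministic $V$ from Theorem~\ref{thm:main} with $\delta=1$ and $m\le Cn\log n$. By the equivalence of Gaussian moments, there is a $V$-valued Borel function $F$ of $X$ such that $R=X-F$ has norm at most $C\eps$ in $\mathcal L=L^2(\Omega;C(\cT))$. Let $R_j$ be the component of $R$ in the $j$th Wiener chaos. For $j\ne1$, it takes values in $V$. Expanding it in an Auerbach basis of $V$, with the coordinate functionals extended to $C(\cT)$, shows that $\|R_j\|_{\mathcal L}\le m\|R\|_{\mathcal L}$.

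The Ornstein--Uhlenbeck operators are contractions on $\mathcal L$, so $\|\sum_j\theta^jR_j\|_{\mathcal L}\le\|R\|_{\mathcal L}$ for $|\theta|\le1/2$. With $d=1+\lceil\log_2m\rceil$, the polynomial $\sum_{j\le d}\theta^jR_j$ is therefore bounded by $2\|R\|_{\mathcal L}$ on that interval. Bernstein's inequality at $\theta=0$ gives
\[
\E\|R_1\|\le4d\,\|R\|_{\mathcal L}\le C\eps\log n .
\]
The process $R_1$ is centered Gaussian, and the variables $X_t-R_1(t)$ lie in a subspace $E\subset L^2(\Omega)$ of dimension at most $m$.

Adjoin to $\cT$ a point at which all the processes vanish. For $\eta>0$, put
\[
\ell(s,t)^2=\E|R_1(s)-R_1(t)|^2+\eta^2\,\E|X_s-X_t|^2 .
\]
The set $\mathcal U=\{(X_s-X_t)/\ell(s,t):\ell(s,t)>0\}$ is bounded in $L^2(\Omega)$ and lies within distance $1$ of $E$. We claim that it lies within distance $4$ of the span of at most $2m$ of its elements.

This is clear if its span has dimension less than $2m$. Otherwise, choose $2m$ elements whose Gram matrix $\Sigma$ has at least a quarter of the supremum of the possible determinants. The $m$ smallest eigenvalues of $\Sigma$ sum to at most $2m$, so $\tr\Sigma^{-1}\ge m/2$. Hence $(\Sigma^{-1})_{ii}\ge1/4$ for some $i$, which says that the $i$th element is within distance $2$ of the span of the others. Exchanging it for any element of $\mathcal U$ multiplies the determinant by at most $4$. This proves the claim.

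Let $S$ consist of the at most $4m$ points of $\cT$ that occur in the chosen increments. The increments of $X-\cI_SX$ are then dominated in $L^2(\Omega)$ by those of $4(R_1+\eta X')$, where $X'$ is an independent copy of $X$. By the Sudakov--Fernique inequality and symmetry,
\[
\E\|X-\cI_SX\|\le8\big(\E\|R_1\|+\eta\,\E\|X\|\big).
\]
It remains to take $\eta$ small.
\end{proof}

\section{Sharpness of the Estimates}
In this section, we test the results on two processes whose optimal errors are known.

\subsection{The Size of the Hidden Layer}
Let $X$ be Brownian motion on $[0,1]$. By \cite{DFMS}, for every $N\ge2$ there is a set of $N$ functions whose expected uniform distance from $X$ is at most $C(\log N)^{-1/2}$. Take $N=n^n$. By Remark~\ref{rem:examples}(iii), hypothesis \eqref{H} holds, even with probability $1/2$, for
\begin{equation}\label{eq:BM}
\eps=C(n\log n)^{-1/2}.
\end{equation}
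On the other hand, the covariance eigenvalues of $X$ are of order $j^{-2}$. So every $m$-dimensional space has expected error at least $cm^{-1/2}$, already in $L^2[0,1]$. Thus the order $n\log n$ in Theorem~\ref{thm:main} cannot be lowered, even if $V$ is chosen optimally and $1+\delta$ is replaced by any constant.

\subsection{The Leading Constant}
Let $X_t=g\cdot t$ on the unit sphere of $\R^D$. Then \eqref{H} holds with $\cN=\{0\}$ and $\eps=\sqrt D$. The distance from $X$ to the span of $m$ copies is the length of a standard Gaussian vector in $\R^{D-m}$. Letting $D\to\infty$ shows that $1+\delta$ cannot be replaced by a number less than $1$.

\subsection{The Cost of Interpolation}
For Brownian motion and any set $S$ of $m\ge2$ nodes, Ritter \cite{Rit} proved that
\[
\E\|X-\cI_SX\|\ge c\sqrt{(\log m)/m}.
\]
Comparing with \eqref{eq:BM}, we see that the factor $\log n$ in Corollary~\ref{cor:interp} cannot be replaced by $o(\sqrt{\log n})$.

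\section{Application}
In this section, we apply Theorem~\ref{thm:local} to three problems with large index sets.

\subsection{Functionals of the Ornstein--Uhlenbeck Process}
Let $Y$ be a centered O-U process on $[0,1]$, started at $0$. Suppose that a network receives a test function and must return the corresponding measurement of $Y$. The index set $\cT$ is then the unit ball of $L^2[0,1]$ with its weak topology, and
\[
X_t=\int_0^1Y_s\,t(s)\,ds .
\]

\begin{corollary}
For this process, the infimum of $\E\dist(X,\cN)$ over all classes of capacity $n$ is of exact order $(n\log n)^{-1/2}$.
\end{corollary}

\begin{proof}
The process $Y$ is a bounded linear image of Brownian motion, so the upper bound follows from the finite classes of Section~4.1.

Let $\lambda_k\asymp k^{-2}$ be the covariance eigenvalues of $Y$. The test functions in the span of the first $k$ eigenfunctions show that $w_X(\sqrt{\lambda_k})\ge\frac34\sqrt{k\lambda_k}$. For $k=\lceil Cn\log n\rceil$, Theorem~\ref{thm:local} gives $\eps\ge c\sqrt{k\lambda_k}$ whenever \eqref{H} holds. Markov's inequality now gives the lower bound.
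\end{proof}

The counting argument of Theorem~\ref{thm:prob} alone gives only the order $(n\log n)^{-1}$ here.

\subsection{Deterministic Classes}
For a set $\mathcal K\subset C(\cT)$, the Bernstein width $b_D(\mathcal K)$ is the supremum of the radii of balls, centered at $0$ in $D$-dimensional subspaces, that are contained in $\mathcal K$. The next result is a version of the bound of \cite{DHM} in which the weights may depend on the target in any way.

\begin{corollary}
If $\cN$ has capacity $n$, then for every $\mathcal K\subset C(\cT)$,
\[
\sup_{f\in\mathcal K}\dist(f,\cN)\ge c\,b_{\lceil Cn\log n\rceil}(\mathcal K).
\]
\end{corollary}

\begin{proof}
We use Pisier's theorem on regular ellipsoids \cite[Chapter 7]{Pis}. There is an absolute constant $C_0$ with the following property. Every $D$-dimensional normed space, with unit ball $K$, has a Euclidean structure whose unit ball $B_2$ can be covered by $e^{C_0D/\lambda}$ translates of $\lambda K$, and by as many translates of $\lambda K^\circ$, for every $\lambda\ge1$.

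Let $\lambda$ be a large absolute constant, and put $D=\lfloor\lambda n\log n/(2C_0)\rfloor$. By scaling, it suffices to show that $\eps\ge c$ whenever $\dist(f,\cN)<\eps$ for all $f$ in the unit ball $K$ of a $D$-dimensional subspace of $C(\cT)$.

Give this subspace the above Euclidean structure, and regard $X=g/(2\lambda\sqrt D)$ as a process on $\cT$. Since $\PP(|g|\le2\sqrt D)\ge3/4$, the first covering and Anderson's inequality give
\[
\PP(X\in K)\ge\tfrac34e^{-C_0D/\lambda}\ge n^{-n}.
\]
So \eqref{H} holds.

For this process, $U=K^\circ/(2\lambda\sqrt D)$. With $\rho=1/(2\lambda^2\sqrt D)$, we have $U\cap\rho B_2=\rho(\lambda K^\circ\cap B_2)$. By the second covering and Anderson's inequality, $\lambda K^\circ\cap B_2$ occupies at least a fraction $e^{-C_0D/\lambda}$ of the volume of $B_2$. Urysohn's inequality and Theorem~\ref{thm:local} therefore give
\[
\tfrac12\rho\sqrt D\le\rho\,e^{-C_0/\lambda}\,\E|g|\le w_X(\rho)\le2\eps+C\rho\sqrt{n\log n}.
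\]
For $\lambda$ large, the last term is at most $\rho\sqrt D/4$. Hence $\eps\ge1/(16\lambda^2)$.
\end{proof}

\subsection{Large-Margin Half-Spaces}
Let $0<\theta<1$. A class $\mathcal H$ of functions from the unit sphere $\mathbb S^{D-1}$ to $\{-1,1\}$ \emph{disambiguates} the half-spaces of margin $\theta$ if, for every $x\in\mathbb S^{D-1}$, some $h_x\in\mathcal H$ satisfies
\[
h_x(t)=\operatorname{sign}(x\cdot t)\qquad\text{whenever }|x\cdot t|\ge\theta .
\]
These half-spaces shatter at most $\theta^{-2}$ points with margin $\theta$, in every dimension. Alon et al.\ \cite{AHHM} asked whether some disambiguation also has VC dimension bounded independently of $D$. The answer is negative for every margin.

\begin{corollary}
For every $0<\theta<1$, there is $c_\theta>0$ such that, for all large $D$, every disambiguation of the half-spaces of margin $\theta$ on $\mathbb S^{D-1}$ has VC dimension at least $c_\theta D/\log D$.
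\end{corollary}

\begin{proof}
Let $n$ be the maximum of $3$ and the VC dimension of $\mathcal H$. Put
\[
X_t=g\cdot t,\qquad\cN=\Big\{\tfrac{1-\theta}{2}\sqrt D\,h:\ h\in\mathcal H\Big\}.
\]
This class has capacity $n$. Suppose that $0<|g|\le\sqrt D$, and let $x=g/|g|$. Considering the cases $|x\cdot t|\ge\theta$ and $|x\cdot t|<\theta$ separately, we find that
\[
\Big\|X-\tfrac{1-\theta}{2}\sqrt D\,h_x\Big\|\le\tfrac{1+\theta}{2}\sqrt D .
\]
So \eqref{H} holds with $\eps=\frac{2+\theta}{3}\sqrt D$. Theorem~\ref{thm:local} with $\rho=1$ and $\delta=(1-\theta)/6$ gives
\[
\sqrt{D-1}\le\E|g|=w_X(1)\le(1-\delta)\sqrt D+C\delta^{-4}\sqrt{n\log n}.
\]
Hence $n\log n\ge c(1-\theta)^{10}D$ for large $D$, which proves the claim.
\end{proof}

Ordinary half-spaces form a disambiguation of VC dimension $D$, so this bound is optimal up to the logarithm.

\section{Conclusion}
For every continuous Gaussian process, a trained network of capacity $n$ is matched path-wise, within a factor $1+\delta$, by a fixed hidden layer of $O_\delta(n\log n)$ independent sample paths (Theorem~\ref{thm:main}). Interpolation at $O(n\log n)$ nodes matches it within a constant factor in mean square (Theorem~\ref{thm:ms}) and within a factor $O(\log n)$ path-wise (Corollary~\ref{cor:interp}). For such processes, depth and training therefore help only to the extent that they increase capacity.

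Two logarithmic gaps are not settled here. Our bounds place the path-wise cost of interpolation between $\sqrt{\log n}$ and $\log n$. Also, the order $n\log n$ is optimal in terms of capacity, but we do not know whether $O_\delta(n)$ sample paths suffice when $n$ is the pseudo-dimension.

\noindent\textbf{Typographical correction.} In Step 1 of the proof of Lemma~\ref{lem:core}, the product in the definition of $\Psi_s$ is the scalar product of $\R^{\cT}$. The definition should read $\Psi_s(x,z)=\E[a(z+\sqrt\tau\,G)]\cdot r_x$.

\end{document}
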